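\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nrm}[1]{\|#1\|_{\infty}}
\allowdisplaybreaks

\title{On a One-Step Contraction for Risk-Averse Natural Policy Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected Conditional Risk Measures (ECRMs) allow a reinforcement learning agent to guard against large costs in a time-consistent way. \citet{yu2023} proved that entropy-regularized natural policy gradient (NPG) converges linearly for ECRM objectives. Their proof, like the risk-neutral proof of \citet{cen2022}, tracks auxiliary sequences through a system of coupled inequalities. We give a short, self-contained proof based on one explicit function of the current policy, which compares actions in pairs and contracts at every NPG step. It yields all four bounds of their main theorem over the same range of learning rates, three of them with smaller constants. The same argument covers inexact policy evaluation.
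\end{abstract}

\noindent{\bf Keywords:} Reinforcement Learning, Risk Measures, Natural Policy Gradient, Linear Convergence, Potential Function

\section{Introduction}\label{sec:intro}
A policy that performs well on average in a Markov Decision Process (MDP) may still incur very large costs from time to time. Risk-averse reinforcement learning therefore replaces the expected cost by a risk measure. Expected conditional risk measures (ECRMs) \citep{homem2016} are a convenient choice: when they are built from Conditional Value-at-Risk (CVaR), the problem admits a Bellman equation on enlarged state and action spaces \citep{yu2022}. For this model, \citet[Theorems 4 and 5]{yu2023} showed that entropy-regularized natural policy gradient (NPG) \citep{kakade2001} converges linearly. Their bounds control the soft $Q$-functions and the log-policies in the supremum norm, at a rate independent of the size of the MDP.

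To our knowledge, the simplest existing route to such bounds is that of \citet{cen2022}, which Yu and Ying adapt and which \citet{zhan2023} extend to general convex regularizers. It introduces an unnormalized copy of the policy sequence and tracks three error terms. These are combined in a forced $2\times2$ linear system under exact evaluation and in a $3\times3$ system under inexact evaluation. Other analyses prove different statements. \citet{lan2023} and \citet{chen2026} use potentials averaged over a state distribution, which can give faster rates for values but do not directly bound log-policies uniformly. \citet{liu2024} find the sharp local rate of entropy-regularized NPG. For unregularized MDPs, \citet{nanda2026} study a running average of $Q$-functions by the classical plan for policy iteration \citep{howard1960}: first show improvement, then contraction. We follow that plan too, with a different quantity to contract.

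We make three contributions. First, we introduce the \emph{pairwise gap} of a policy $\pi$,
\begin{equation}\label{eq:gap-intro}
\Phi(\pi)=\max_{x,u,v}\Big\{Q^{\pi}(x,u)-Q^*(x,v)+\tau\log\frac{\pi(u|x)}{\pi(v|x)}\Big\},
\end{equation}
where $x$ is a state, $u$ and $v$ are actions, and $\tau$ is the regularization weight. A one-line identity, together with policy improvement, shows that each NPG step contracts $\Phi$. Second, we deduce the main theorem of \citet{yu2023}, with equal or smaller constants. The proof needs no auxiliary policy sequence, matrix recursion or visitation distribution. Third, we show that inexact evaluation only adds a constant to the same scalar recursion, which gives their approximate theorem as well. Every fact about MDPs that the argument needs is proved below.

\section{Preliminaries}\label{sec:prelim}
Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, $C(s,a)\in[0,1]$ a cost, $P(\cdot|s,a)$ a transition kernel, and $\gamma\in(0,1)$ a discount factor.

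\paragraph{Notation.} Logarithms, ratios and inequalities of vectors are entrywise. We write $\langle p,f\rangle=\sum_u p(u)f(u)$ and $\KL(p\|q)=\langle p,\log(p/q)\rangle\ge0$, with $0\log0=0$. Once a state has been fixed, we drop it from the arguments of all functions.

\subsection{Expected Conditional Risk Measures}
Fix $\lambda\in[0,1]$ and $\alpha\in(0,1)$. The ECRM of a cost sequence $c_1,c_2,\ldots$ is $c_1+\sum_{k\ge2}\gamma^{k-1}\mathbb E[\varrho_k(c_k)]$, where $\varrho_k=(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}_\alpha$ is computed conditionally on the history up to step $k-1$. The formula $\mathrm{CVaR}_\alpha[c]=\min_\eta\{\eta+\frac1\alpha\mathbb E[c-\eta]_+\}$ \citep{rockafellar2002} turns the threshold $\eta$ into a decision made one step ahead. \citet{yu2023} restrict $\eta$ to a finite grid $\mathcal H\subset[0,1]$. Their convergence theorems concern the resulting finite model, which we now describe.

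\subsection{The Augmented Model}
The first step has states in $\X_1=\mathcal S$, and later steps have states in $\X_2=\mathcal S\times\mathcal H$. We treat both at once by working on the disjoint union $\X=\X_1\cup\X_2$. An action is a pair $u=(a,\eta')\in\U=\mathcal A\times\mathcal H$, with cost
\[
\bar C(x,u)=
\begin{cases}
C(s,a)+\gamma\lambda\eta', & x=s\in\X_1,\\
\frac{\lambda}{\alpha}[C(s,a)-\eta]_++(1-\lambda)C(s,a)+\gamma\lambda\eta', & x=(s,\eta)\in\X_2.
\end{cases}
\]
In both cases the next state is $(s',\eta')$ with $s'\sim P(\cdot|s,a)$. For a function $J$ on $\X$, we accordingly set
\[
(\bar PJ)(x,u)=\sum_{s'}P(s'|s,a)\,J(s',\eta').
\]
Only two features of this model will matter: $\bar PJ$ averages values of $J$ on $\X_2$, and it takes the same value at $x=s$ as at $x=(s,\eta)$.

\section{Global Convergence of Risk-Averse NPG via the Pairwise Gap}\label{sec:npg}
Fix $\tau>0$. A policy $\pi$ assigns a distribution $\pi(\cdot|x)$ on $\U$ to each $x\in\X$. Its soft value function and soft $Q$-function are defined by
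\begin{equation}\label{eq:bellman}
J^\pi(x)=\big\langle\pi(\cdot|x),\,Q^\pi(x,\cdot)+\tau\log\pi(\cdot|x)\big\rangle,
\qquad Q^\pi=\bar C+\gamma\bar PJ^\pi .
\end{equation}
These equations have a unique solution because $\gamma<1$. The following description of the optimal policy is standard \citep{nachum2017,geist2019}. Its proof, and the others not given in this section, are in Appendix \ref{app}.

\begin{proposition}[Soft Optimality]\label{prop:opt}
There is a unique policy $\pi^*$ that minimizes $J^\pi(x)$ at all $x\in\X$ simultaneously. It is positive, and its soft value functions $J^*,Q^*$ satisfy $Q^*\le Q^\pi$ for every $\pi$, as well as
\begin{equation}\label{eq:opt}
Q^*(x,u)+\tau\log\pi^*(u|x)=J^*(x),\qquad\forall x\in\X,\ u\in\U.
\end{equation}
\end{proposition}

To state the results in the notation of \citet{yu2023}, we write $Q^\pi_\tau,J^\pi_\tau,\pi_1,\pi^*_{\tau,1}$ for the restrictions of $Q^\pi,J^\pi,\pi,\pi^*$ to $\X_1$, and $\widehat Q^\pi_\tau,\widehat J^\pi_\tau,\pi_2,\pi^*_{\tau,2}$ for their restrictions to $\X_2$. The difference $Q^\pi-Q^*=\gamma\bar P(J^\pi-J^*)$ is the same at $s$ and at $(s,\eta)$, so
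\begin{equation}\label{eq:same}
\nrm{Q^\pi_\tau-Q^*_\tau}=\nrm{\widehat Q^\pi_\tau-\widehat Q^*_\tau}=\nrm{Q^\pi-Q^*}.
\end{equation}

The algorithm has a learning rate $\beta$ and two scaling coefficients $\kappa_1,\kappa_2>0$. Put
\[
h_1=\frac{\beta\tau}{\kappa_1},\qquad h_2=\frac{\beta\tau\gamma}{\kappa_2(1-\gamma)},\qquad \omega=1-h_2,\qquad r=\omega+\gamma h_2=1-\frac{\beta\tau\gamma}{\kappa_2}.
\]
Throughout, we assume the learning rate condition of \citet{yu2023},
\begin{equation}\label{eq:rate}
0<\beta\le\min\Big\{\frac{\kappa_2(1-\gamma)}{\tau\gamma},\frac{\kappa_1}{\tau}\Big\},\qquad\text{that is,}\qquad h_1,h_2\in(0,1].
\end{equation}
Starting from any positive (that is, softmax) policy $\pi^{(0)}$, risk-averse NPG sets
\begin{equation}\label{eq:update}
\pi^{(t+1)}(u|x)\ \propto\ \pi^{(t)}(u|x)^{1-h_i}\exp\Big(-\frac{h_i}{\tau}\widetilde Q^{(t)}(x,u)\Big),\qquad x\in\X_i,\ i=1,2.
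\end{equation}
Here $Q^{(t)},J^{(t)}$ are the soft value functions of $\pi^{(t)}$, and $\widetilde Q^{(t)}$ is an estimate with $\nrm{\widetilde Q^{(t)}-Q^{(t)}}\le\delta$. Exact evaluation is the case $\delta=0$. Theorems 4 and 5 of \citet{yu2023} are stated for the recursion \eqref{eq:update}, so we take it as the definition of the method.

\subsection{Risk-Averse NPG with Exact Policy Evaluation}\label{sec:exact}
We begin with the known improvement property of NPG \citep{cen2022,yu2023}. We need only an inequality, and its short proof is the same for every $\delta\ge0$.

\begin{theorem}[Performance Improvement]\label{thm:improve}
The iterates \eqref{eq:update} satisfy $Q^{(t+1)}\le Q^{(t)}+\frac{2\gamma\delta}{1-\gamma}$ for all $t\ge0$.
\end{theorem}

Our main result uses the constants
\[
C_1=\nrm{\widehat Q^*_\tau-\widehat Q^{(0)}_\tau}+2\omega\tau\nrm{\log\pi_2^{(0)}-\log\pi^*_{\tau,2}},
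\qquad C_2=\tau\nrm{\log\pi_1^{(0)}-\log\pi^*_{\tau,1}}
\]
and, when $\mu:=1-\gamma\kappa_1/\kappa_2$ is positive,
\[
K=2(1-h_1)C_2+h_1\nrm{Q^*_\tau-Q^{(0)}_\tau}+\frac{\gamma C_1}{\mu}.
\]

\begin{theorem}[Linear Convergence under Exact Evaluation]\label{thm:exact}
Assume \eqref{eq:rate} and $\delta=0$. For every $t\ge0$,
\begin{align*}
&(i):\ \nrm{\widehat Q^*_\tau-\widehat Q^{(t+1)}_\tau}\le\gamma C_1r^t,\\
&(ii):\ \nrm{\log\pi^*_{\tau,2}-\log\pi_2^{(t+1)}}\le\frac{C_1}{\tau}r^t,\\
&(iii):\ \nrm{Q^*_\tau-Q^{(t+1)}_\tau}\le\gamma C_1r^t,\\
&(iv):\ \nrm{\log\pi^*_{\tau,1}-\log\pi_1^{(t+1)}}\le\frac{K}{\tau}r^t,\quad\text{provided that }\frac{\kappa_1}{\kappa_2}<\frac1\gamma.
\end{align*}
\end{theorem}

In particular, both $Q$-errors are at most $\epsilon$ once $t\ge\frac{\kappa_2}{\beta\tau\gamma}\log\frac{\gamma C_1}{\epsilon}$.

\begin{remark}[Comparison of constants]\label{rem:constants}
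Theorem 4 of \citet{yu2023} assumes \eqref{eq:rate} and $\kappa_1/\kappa_2<1/\gamma$. It bounds the same four errors by $r^t$ times
\[
\gamma C_1,\qquad \frac{2C_1}{\tau},\qquad \gamma(2+\gamma)C_1,\qquad \frac2\tau(rC_2+C_3),
\]
respectively, where $C_3=\gamma(2+\gamma)C_1/\mu+h_1\nrm{Q^*_\tau-Q^{(0)}_\tau}$. They write $C_2$ as $\nrm{Q^*_\tau+\tau\log\xi_1^{(0)}}$ with $\xi_1^{(0)}(s,u)=\pi_1^{(0)}(u|s)\sum_v e^{-Q^*_\tau(s,v)/\tau}$. By \eqref{eq:opt} the sum equals $e^{-J^*(s)/\tau}$, and their $C_2$ coincides with ours. Since
\begin{equation}\label{eq:r}
r=1-h_1+h_1\mu,
\end{equation}
we have $1-h_1\le r$ and hence $K\le2(rC_2+C_3)$. Thus Theorem \ref{thm:exact} implies their theorem in full.
\end{remark}

\noindent\emph{Proof of Theorem \ref{thm:exact}.}
Denote the errors in the $Q$-function, the log-policy and the log-odds by
\[
G_t=Q^{(t)}-Q^*\ge0,\qquad \ell_t(x,u)=\tau\log\frac{\pi^{(t)}(u|x)}{\pi^*(u|x)},\qquad L_t(x,u,v)=\ell_t(x,u)-\ell_t(x,v),
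\]
and define
\[
\Phi_t=\max_{x\in\X_2,\ u,v\in\U}\big\{G_t(x,u)+L_t(x,u,v)\big\}.
\]
By \eqref{eq:opt}, this is the pairwise gap \eqref{eq:gap-intro} of $\pi^{(t)}$ over $\X_2$. The first lemma shows that it controls the errors. It does not use the update rule.

\begin{lemma}\label{lem:control}
We have $\nrm{G_t}\le\gamma\Phi_t$, and for every $x\in\X$,
\begin{equation}\label{eq:odds}
\nrm{\ell_t(x,\cdot)}\le\max_{u,v}L_t(x,u,v)\le2\nrm{\ell_t(x,\cdot)}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $x$. Both policies sum to one, so $\min_v\ell_t(v)\le0\le\max_u\ell_t(u)$. This gives \eqref{eq:odds}. Now let $x\in\X_2$ and pick $v$ with $\ell_t(v)\le0$. By \eqref{eq:bellman} and \eqref{eq:opt},
\begin{equation}\label{eq:value}
J^{(t)}(x)-J^*(x)=\langle\pi^{(t)},G_t+\ell_t\rangle\le\max_u\{G_t(u)+\ell_t(u)-\ell_t(v)\}\le\Phi_t.
\end{equation}
Therefore $0\le G_t=\gamma\bar P(J^{(t)}-J^*)\le\gamma\Phi_t$.
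\end{proof}

\begin{lemma}[One-Step Contraction]\label{lem:contract}
If $\delta=0$, then $\Phi_{t+1}\le\omega\Phi_t+h_2\nrm{G_t}\le r\Phi_t$.
\end{lemma}
\begin{proof}
Fix $x\in\X_i$. The normalizing factor in \eqref{eq:update} cancels from ratios, so
\[
\tau\log\frac{\pi^{(t+1)}(u)}{\pi^{(t+1)}(v)}=(1-h_i)\,\tau\log\frac{\pi^{(t)}(u)}{\pi^{(t)}(v)}+h_i\big(Q^{(t)}(v)-Q^{(t)}(u)\big).
\]
By \eqref{eq:opt}, this equation also holds with $\pi^*$ in place of both policies and $Q^*$ in place of $Q^{(t)}$. Subtracting the two gives
\begin{equation}\label{eq:L}
L_{t+1}(u,v)=(1-h_i)L_t(u,v)+h_i\big(G_t(v)-G_t(u)\big).
\end{equation}
Take $i=2$ and add $G_t(u)$ to both sides:
\begin{equation}\label{eq:key}
G_t(u)+L_{t+1}(u,v)=\omega\big(G_t(u)+L_t(u,v)\big)+h_2\,G_t(v).
\end{equation}
By Theorem \ref{thm:improve}, the left side is at least $G_{t+1}(u)+L_{t+1}(u,v)$. The right side is at most $\omega\Phi_t+h_2\nrm{G_t}$, which is at most $(\omega+\gamma h_2)\Phi_t=r\Phi_t$ by Lemma \ref{lem:control}.
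\end{proof}

We now read off the four assertions. By \eqref{eq:odds}, $\Phi_0\le\nrm{G_0}+2\tau\nrm{\log\pi_2^{(0)}-\log\pi^*_{\tau,2}}$. Lemma \ref{lem:contract} and \eqref{eq:same} then give $\Phi_1\le\omega\Phi_0+h_2\nrm{G_0}\le C_1$, and so
\[
\Phi_{t+1}\le C_1r^t,\qquad\forall t\ge0.
\]
Assertions (i) and (iii) follow from $\nrm{G_{t+1}}\le\gamma\Phi_{t+1}$ and \eqref{eq:same}. Assertion (ii) follows from \eqref{eq:odds}, because $G_{t+1}\ge0$ implies $L_{t+1}\le\Phi_{t+1}$ on $\X_2$.

For (iv), let $\sigma_t$ be the maximum of $L_t(x,u,v)$ over $x\in\X_1$ and $u,v\in\U$. Equation \eqref{eq:L} with $i=1$ and $G_t\ge0$ give
\begin{equation}\label{eq:sigma}
\sigma_{t+1}\le(1-h_1)\sigma_t+h_1\nrm{G_t}.
\end{equation}
Since $\sigma_0\le2C_2$ by \eqref{eq:odds}, we get $\sigma_1\le K$. Suppose that $\sigma_t\le Kr^{t-1}$ for some $t\ge1$. We have $\nrm{G_t}\le\gamma C_1r^{t-1}\le\mu Kr^{t-1}$, so \eqref{eq:sigma} and \eqref{eq:r} yield
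\begin{equation}\label{eq:induction}
\sigma_{t+1}\le(1-h_1+h_1\mu)Kr^{t-1}=Kr^t.
\end{equation}
By induction and \eqref{eq:odds}, Assertion (iv) holds for all $t\ge0$. \hfill$\blacksquare$

\begin{remark}[Soft value functions]
Equation \eqref{eq:value} gives $\nrm{\widehat J^*_\tau-\widehat J^{(t+1)}_\tau}\le C_1r^t$. The equality in \eqref{eq:value} also holds on $\X_1$. When $\mu>0$, Assertions (iii) and (iv) therefore give $\nrm{J^*_\tau-J^{(t+1)}_\tau}\le(\gamma C_1+K)r^t$.
\end{remark}

\begin{remark}[Relation to earlier potentials]
Let $\xi^{(t)}\propto\pi^{(t)}$ be the auxiliary sequence of \citet{cen2022}, in the cost convention of \citet{yu2023}. At any state,
\[
G_t(u)+L_t(u,v)=\big(Q^{(t)}+\tau\log\xi^{(t)}\big)(u)-\big(Q^*+\tau\log\xi^{(t)}\big)(v).
\]
Those proofs bound the two brackets separately, and each bracket depends on the normalization of $\xi^{(t)}$. In the difference the normalization cancels, and one scalar recursion suffices. Averaging the same expression over $u\sim\pi^{(t)}$ and $v\sim\pi^*$ gives $J^{(t)}-J^*+\tau\KL(\pi^*\|\pi^{(t)})$, which is the type of potential used by \citet{lan2023}. Taking the maximum instead is what yields uniform bounds on the log-policy.
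\end{remark}

\subsection{Approximate Risk-Averse NPG with Inexact Policy Evaluation}\label{sec:inexact}
Now let $\delta\ge0$ be arbitrary. The evaluation error enters the proof above in two places, Theorem \ref{thm:improve} and Eq.~\eqref{eq:L}, and adds a constant in each. This leads to the error floor of \citet{yu2023},
\[
C_4=\frac{2\delta}{1-\gamma}\Big(1+\frac{\kappa_2}{\beta\tau}\Big).
\]

\begin{theorem}[Linear Convergence under Inexact Evaluation]\label{thm:inexact}
Assume \eqref{eq:rate}. For every $t\ge0$,
\begin{align*}
&(i):\ \nrm{\widehat Q^*_\tau-\widehat Q^{(t+1)}_\tau}\le\gamma(C_1r^t+C_4),\\
&(ii):\ \nrm{\log\pi^*_{\tau,2}-\log\pi_2^{(t+1)}}\le\frac1\tau(C_1r^t+C_4),\\
&(iii):\ \nrm{Q^*_\tau-Q^{(t+1)}_\tau}\le\gamma(C_1r^t+C_4),\\
&(iv):\ \nrm{\log\pi^*_{\tau,1}-\log\pi_1^{(t+1)}}\le\frac1\tau(Kr^t+\gamma C_4+2\delta),\quad\text{provided that }\frac{\kappa_1}{\kappa_2}<\frac1\gamma.
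\end{align*}
\end{theorem}

Theorem 5 of \citet{yu2023} has the same bound in (i), and bounds larger by the factors $2$ and $2+\gamma$ in (ii) and (iii). Its bound in (iv) is $\frac2\tau\big((rC_2+C_3)r^t+\gamma(2+\gamma)C_4+\delta\big)$, which is at least ours by Remark \ref{rem:constants}.

\begin{remark}[The condition on $\kappa_1/\kappa_2$]
The statement of their Theorem 5 does not repeat the condition $\kappa_1/\kappa_2<1/\gamma$, although their proof of (iv) uses it. It cannot be dropped from that bound: if $C_1>0$, then $C_3\to-\infty$ as $\kappa_1\downarrow\kappa_2/\gamma$, and the bound becomes negative.
\end{remark}

\section{Conclusions}
We showed that each step of entropy-regularized NPG contracts the pairwise gap \eqref{eq:gap-intro}, and we derived the exact and inexact convergence theorems of \citet{yu2023} from this fact. The argument on $\X_2$ uses nothing specific to ECRMs. With $\kappa_2=\gamma$ and costs taken as negative rewards, it therefore also reproves the risk-neutral Theorems 1 and 2 of \citet{cen2022}. A natural next question is whether a similar gap remains useful under function approximation, where evaluation errors are controlled only on average.

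\appendix
\section{Omitted Proofs in Section \ref{sec:npg}}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:opt}]
The map $(TJ)(x)=-\tau\log\sum_u\exp\big(-(\bar C+\gamma\bar PJ)(x,u)/\tau\big)$ is monotone and satisfies $T(J+c)=TJ+\gamma c$ for constants $c$. It is therefore a $\gamma$-contraction in the supremum norm and has a fixed point $J^*$. Put $Q^*=\bar C+\gamma\bar PJ^*$ and define $\pi^*>0$ by \eqref{eq:opt}. The equation $TJ^*=J^*$ says that each $\pi^*(\cdot|x)$ sums to one, and $(J^*,Q^*)$ then solves \eqref{eq:bellman} for $\pi^*$. For any policy $\pi$, Eqs.~\eqref{eq:bellman} and \eqref{eq:opt} give, at each state,
\[
J^\pi-J^*=\langle\pi,Q^\pi-Q^*\rangle+\tau\KL(\pi\|\pi^*).
\]
Since $Q^\pi-Q^*=\gamma\bar P(J^\pi-J^*)$, the smallest entry $m$ of $Q^\pi-Q^*$ satisfies $m\ge\gamma m$, so $m\ge0$. The display now shows that $J^\pi\ge J^*$, with equality at all states only if $\pi=\pi^*$.
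\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:improve}]
Let $M$ be the largest entry of $Q^{(t+1)}-Q^{(t)}$. Fix $x\in\X_2$ and write $p=\pi^{(t)}(\cdot|x)$, $p'=\pi^{(t+1)}(\cdot|x)$ and $b=\widetilde Q^{(t)}(x,\cdot)+\tau\log p$. By \eqref{eq:update}, the vector $h_2b+\tau\log(p'/p)$ is constant, hence orthogonal to $p'-p$. As $0<h_2\le1$,
\[
\langle p'-p,b\rangle=-\frac{\tau}{h_2}\big(\KL(p'\|p)+\KL(p\|p')\big)\le-\tau\KL(p'\|p).
\]
By \eqref{eq:bellman}, it follows that
\[
J^{(t+1)}(x)-J^{(t)}(x)=\underbrace{\langle p',Q^{(t+1)}-Q^{(t)}\rangle}_{\le M}+\underbrace{\langle p'-p,Q^{(t)}-\widetilde Q^{(t)}\rangle}_{\le2\delta}+\underbrace{\langle p'-p,b\rangle+\tau\KL(p'\|p)}_{\le0}.
\]
Applying $\gamma\bar P$ gives $M\le\gamma(M+2\delta)$, that is, $M\le\frac{2\gamma\delta}{1-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inexact}]
We keep the notation of the proof of Theorem \ref{thm:exact}. Lemma \ref{lem:control} is unchanged. Using $\widetilde Q^{(t)}$ in the update changes the right sides of \eqref{eq:L} and \eqref{eq:key} by at most $2h_i\delta$ and $2h_2\delta$, respectively. Theorem \ref{thm:improve} gives $G_{t+1}\le G_t+\frac{2\gamma\delta}{1-\gamma}$. Since $2h_2\delta+\frac{2\gamma\delta}{1-\gamma}=(1-r)C_4$, Lemma \ref{lem:contract} becomes
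\[
\Phi_{t+1}\le\omega\Phi_t+h_2\nrm{G_t}+(1-r)C_4\le r\Phi_t+(1-r)C_4.
\]
Thus $\Phi_1-C_4\le C_1$ and $\Phi_{t+1}-C_4\le r(\Phi_t-C_4)$, so $\Phi_{t+1}\le C_1r^t+C_4$. Assertions (i)--(iii) follow from Lemma \ref{lem:control} and \eqref{eq:same}, as before.

For (iv), inequality \eqref{eq:sigma} becomes $\sigma_{t+1}\le(1-h_1)\sigma_t+h_1(\nrm{G_t}+2\delta)$. For $t\ge1$ we have $\nrm{G_t}\le\mu Kr^{t-1}+\gamma C_4$. Hence $\sigma'_t=\sigma_t-\gamma C_4-2\delta$ satisfies
\[
\sigma'_1\le K,\qquad \sigma'_{t+1}\le(1-h_1)\sigma'_t+h_1\mu Kr^{t-1},\quad\forall t\ge1.
\]
The induction \eqref{eq:induction} gives $\sigma'_{t+1}\le Kr^t$ for all $t\ge0$, and \eqref{eq:odds} yields (iv).
\end{proof}

\end{document}
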